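# Fairness in Network Congestion Games with Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fair allocations in single source-sink congestion games with arbitrary convex costs. Given any achievable target for the cost vector, we compute an allocation in which, for every $k$, the $k$ worst off of the $n$ players together pay $O(\log(2n/k))$ times their target. For divisible traffic the factor is $2\ln(n/k)+6$. For indivisible players the algorithm is randomized and disregards $O(\log^2N)$ players on each edge when measuring costs, where $N$ is the size of the game. We show that the logarithm is $\mathcal{NP}$-hard to improve beyond a constant factor for every small fixed $k/n$. With indivisible players and nobody disregarded, even beating the trivial factor $n$ for the maximum cost is $\mathcal{NP}$-hard.

For divisible traffic and convex costs of elasticity at most $d$, such as degree $d$ polynomials with nonnegative coefficients, we approximate the minmax cost within $(2+o(1))\ln d$. The earlier bound for these polynomials was $\Theta(d/\log d)$. For elasticity $d$ we prove a matching $\Omega(\log d)$ hardness.

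**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity

**Keywords**

Fairness, Congestion games, Prefix-sum approximation, Maximum latency

## 1. INTRODUCTION

In a congestion game [17], each player picks a set of resources, and the cost of a resource grows with the number of its users. In the symmetric network version, all players travel between the same two vertices of a directed graph. When the costs are convex, a central authority can minimize their total cost by a min-cost flow computation. The result may treat some players very badly.

Chakrabarty, Mehta, Nagarajan and Vazirani [2] asked how fair an allocation such an authority can compute. They showed that minimizing the maximum cost is $\mathcal{NP}$-hard. They also showed that for linear costs, the $k$ worst off players in the social optimum pay at most 3 times what they pay in the fair allocation. Their algorithm for the social optimum handles all convex costs. Their fairness guarantee does not, since it needs the marginal cost of an edge to be within a constant of its cost.

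The difficulty is that the requirement "every path in use is cheap" is not convex, even when the total cost is. In this paper we give a convex relaxation of this requirement which loses only a logarithm, however steep the costs are. We take two copies of the network, and ask each player to cross from the first to the second exactly once. Expensive edges are required to have many crossings. A player who moves at random then cannot pay much before he crosses. Running time backwards, he cannot pay much afterwards either.

REMARK: We treat both indivisible players, as in [2], and divisible traffic, as in [4]. For indivisible players we allow *slack* $\Delta$: an edge with $l$ users is charged as if it had $\max(1,l-\Delta)$. The allocations we compare against get no slack. Theorem 4.3 shows that some such allowance is necessary.

### Our Results

Let $\mathrm{top}_k$ be the total cost of the $k$ worst off players. Suppose we are given a target cost vector with prefix sums $B_1,\dots,B_n$, and that some allocation has $\mathrm{top}_k\le B_k$ for all $k$.

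- For divisible traffic and convex costs, we find an allocation with $\mathrm{top}_k\le(2\ln(n/k)+6)B_k$ for all $k$ at once. Consequently, all but an $\epsilon$ fraction of the traffic can be routed within $2\ln(1/\epsilon)+O(1)$ times the minmax cost. If the elasticity is at most $d$, all of it can be routed within $(2+o(1))\ln d$ times the minmax cost. (Section 2)

- For indivisible players and convex costs, a randomized algorithm achieves $\mathrm{top}_k=O(\log(2n/k))B_k$ for all $k$, with slack $O(\log^2N)$. With the same slack, and no target given, we get an $O(\log n)$ approximation for the minmax cost and for every monotone symmetric norm. (Section 3)

- For small fixed $k/n$, approximating the best $\mathrm{top}_k$ within a small constant times $\ln(n/k)$ is $\mathcal{NP}$-hard, both for divisible traffic and with slack $n^{1-\delta}$. The bound $\ln d$ is likewise optimal up to a constant for elasticity $d$, and up to $O(\log\log d)$ for polynomials. For indivisible players without slack, beating the factor $n$ for the minmax cost is $\mathcal{NP}$-hard. (Section 4)

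### Related Work

Prefix sums as a measure of approximate fairness come from [10, 11], and were applied to network congestion games in [2]. The closest work on general costs is by Correa, Schulz and Stier-Moses [4]. For divisible traffic, they showed that the minmax problem is $\mathcal{NP}$-hard and that the Nash flow approximates it within the price of anarchy. For polynomials of degree $d$ this is $\Theta(d/\log d)$ [18]. Liu, Deng, Zeng and Chen [14] (see also [15]) drop the slowest $\epsilon$ fraction of the social optimum, and get a factor $1/\epsilon$ for the rest. These are the best bounds we know of for large $d$ and small $\epsilon$, and we improve both exponentially.

With fixed lengths and unit capacities, the minmax problem becomes min-max disjoint paths. Theorem 4.3 extends the two-path hardness of Li, McCormick and Simchi-Levi [13]. Bhaskar et al. [1] derive nearly logarithmic hardness in acyclic graphs from a recursive construction of Dokka and Goerigk [5]. Our main reduction is also recursive, but it must survive the splitting of players, so it draws its hardness from the load dependence of the costs.

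We use several known tools. Bounding $\mathrm{top}_k$ by the excess over a threshold is standard in ordered optimization [3]. Lemma 3.2 is a region growing argument in the style of [12], and Lemma 3.3 uses Karger's method of sampling cuts [8].

### Notations and Problem Statement

We are given a directed graph $G=(V,E)$, a source $s$, a sink $t$ and $n\ge2$ players. Let $N=n+|V|+|E|$. As in [2], running times may be polynomial in $n$. We write $\xi_+=\max(\xi,0)$.

Each user of edge $e$ pays $c_e(l)\ge 0$ when its load is $l$. We call the costs *convex* if each $c_e$ is nondecreasing and $h_e(l)=l\,c_e(l)$ is convex. This includes every nondecreasing convex $c_e$. The *elasticity* is at most $d$ if $c_e(\gamma l)\le\gamma^dc_e(l)$ for all $\gamma\ge1$.

For *indivisible players*, an allocation is a list of $n$ paths from $s$ to $t$, and the costs are given as tables. We interpolate $h_e$ linearly between integers and put $c_e(x)=h_e(x)/x$. This function is nondecreasing, and equals $c_e(1)$ on $(0,1]$.

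For *divisible traffic*, an allocation is a path flow of value $n$, and $\mathrm{top}_k$ is the cost of its $k$ most expensive units. Here we make the usual assumption that convex programs in the $h_e$ can be solved to any prescribed accuracy in polynomial time. Explicit polynomials and piecewise linear costs qualify.

As in [2], $OPT$ is the least total cost, and the *minmax cost* $OPT'$ is the least maximum cost of a path in use. A *fair* allocation has the lexicographically smallest cost vector, sorted in nonincreasing order. We often use that for every threshold $r$,
$$\mathrm{top}_k\le kr+\sum_{\text{players}}(\text{cost}-r)_+ .\tag{1}$$

A *target* is a nonzero vector $F_1\ge\dots\ge F_n\ge0$. We put $B_k=F_1+\dots+F_k$ and $\tau_k=B_k/k$. The target is *achievable* if some allocation has $\mathrm{top}_k\le B_k$ for $k=1,\dots,n$.

A target is needed because, unlike in the linear case, no single allocation is good for all $k$. On two parallel edges with costs $(l-n+1)_+$ and $\sqrt n$, one can have $\mathrm{top}_1=1$ or $\mathrm{top}_n=\sqrt n$. Every allocation misses one of these by a factor $\Omega(\sqrt n)$.

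## 2. DIVISIBLE TRAFFIC

### 2.1 A Relaxation with Two Layers

The network $\hat G$ has two copies $v^0,v^1$ of each vertex $v$. It has three copies of each edge $e=(u,v)$:

- the *early* arc $e^0=(u^0,v^0)$;
- the *crossing* arc $e^\times=(u^0,v^1)$;
- the *late* arc $e^1=(u^1,v^1)$.

Every path from $s^0$ to $t^1$ has exactly one crossing arc. We look for a flow $y$ of value $n$ from $s^0$ to $t^1$. Write $x_e$ for the total flow on the three copies of $e$, and $w_e=y(e^\times)$. We require $x_e\le n$ and
$$\sum_e\big(h_e(x_e)-\tau_kw_e\big)_+\le B_k\qquad(k=1,\dots,n).\tag{2}$$
These constraints are convex. For cost tables they form a linear program.

**Lemma 2.1.** *If the target is achievable, then the program is feasible.*

**Proof:** Take an allocation meeting the target. Let $x_e$ be its loads, $f_P$ its flow on path $P$, and $C(P)$ the cost of $P$. Lift it to $\hat G$ by letting a fraction $\theta_{P,e}=c_e(x_e)/C(P)$ of the flow on $P$ cross at $e\in P$. If $C(P)=0$, let all of it cross at the first edge. Then
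$$h_e(x_e)-\tau_kw_e=\sum_{P\ni e}f_P\,\theta_{P,e}\,(C(P)-\tau_k).$$
So the left side of (2) is at most $\sum_Pf_P(C(P)-\tau_k)_+$. As $\mathrm{top}_k\le k\tau_k$, fewer than $k$ units pay more than $\tau_k$. Hence this sum is at most $\mathrm{top}_k\le B_k$. ■

We compute a flow satisfying (2) with right side $2B_k$, which leaves room for numerical error. A cycle of $\hat G$ has no crossing arc, so cancelling it keeps $w$ and lowers $x$. We cancel all cycles, and delete the arcs and vertices that carry no flow. From now on $\hat G$ is acyclic, $y$ is fixed, and $s,t$ stand for $s^0,t^1$ when we work in $\hat G$.

Give each copy $a$ of edge $e$ a *price*, a *length* and a *$k$-excess*:
$$c(a)=c_e(x_e),\qquad p(a)=p_e=w_e/x_e\le1,\qquad g_k(a)=(c(a)-\tau_kp(a))_+ .$$
These are fixed numbers, and we extend them additively to paths. For every $k$,
$$c\le\tau_kp+g_k,\qquad\sum_ay(a)g_k(a)\le2B_k,\qquad\sum_ay(a)p(a)=n.\tag{3}$$
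Thus it is enough to control the one length function $p$, which does not depend on $k$.

### 2.2 Routing at Random

Let $b$ be an $s$-$t$ flow in $\hat G$, of value $|b|$, and let $b(v)$ be the flow through $v$. The *random path of $b$* starts at $s$, and leaves each vertex $v$ along arc $a$ with probability $b(a)/b(v)$. It contains $a$ with probability $b(a)/|b|$.

**Lemma 2.2.** *Suppose $\beta y\le b\le\kappa\beta y$ for some $\beta>0$ and $\kappa\ge1$. The early arcs of the random path of $b$ have total length more than $r$ with probability at most $\exp(-r/\kappa)$. The same holds for the late arcs.*

**Proof:** We prove the first bound for the walk started at any vertex of the first layer, by induction in reverse topological order. It is trivial for $r<0$, so let $r\ge0$. Given that the next arc is a copy of $e$, the walk crosses with probability
$$\frac{b(e^\times)}{b(e^0)+b(e^\times)}\ge\frac{w_e}{\kappa x_e}=\frac{p_e}{\kappa}.$$
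After crossing it uses no more early arcs. So the probability in question is at most $(1-p_e/\kappa)\exp(-(r-p_e)/\kappa)\le\exp(-r/\kappa)$.

The probability of an $s$-$t$ path is the product of $b(a)$ over its arcs, divided by $|b|$ and by the product of $b(v)$ over its inner vertices. So the same distribution results from walking backwards from $t$. The same argument, with $e^1$ in place of $e^0$, gives the second bound. ■

**Theorem 2.3.** *For divisible traffic and convex costs, a polynomial time algorithm either reports correctly that the target is not achievable, or finds an allocation with $\mathrm{top}_k\le(2\ln(n/k)+6)B_k$ for all $k$.*

**Proof:** Spread the $n$ units according to the random path of $y$. Apply Lemma 2.2 with $\kappa=1$, and (1) with $r=\ln(n/k)$. Any $k$ units then have total early length at most $kr+n\exp(-r)=k(\ln(n/k)+1)$. The same holds for the late length, and their crossing arcs contribute at most $k$.

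To list the paths, round the lengths up to multiples of $1/(2|V|)$. This adds at most 1 to any path. Record in the state of the walk its vertex and its rounded length so far. There are polynomially many states, so we can compute the flow between states and decompose it into polynomially many paths. This keeps the arc loads and the distribution of rounded lengths. So any $k$ units have total length at most $k(2\ln(n/k)+4)$. By (3), their total price is at most $(2\ln(n/k)+6)B_k$.

Finally, project the paths to $G$ and remove loops. Edge $e$ gets load at most $x_e$, so no path costs more than its price. ■

**Corollary 2.4.** *Consider divisible traffic with convex costs.*

*(a) In time polynomial in the input and $1/\epsilon$, we can route a $1-\epsilon$ fraction of the traffic with maximum cost at most $(2\ln(1/\epsilon)+O(1))\,OPT'$.*

*(b) If the elasticity is at most $d\ge2$, then in time polynomial in the input and $d$ we can route all of it with maximum cost at most $(2\ln d+2\ln\ln d+O(1))\,OPT'$.*

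**Proof:** By changing the unit of traffic we may choose $n$ freely. If $OPT=0$, the social optimum is the answer. Otherwise try the targets $(T,\dots,T)$, starting just below $OPT/n\le OPT'$ and raising $T$ by factors of $1+1/n$. The target is achievable once $T\ge\min(OPT,OPT')$. So within $O(n\log n)$ trials we succeed, with $T\le(1+1/n)OPT'$.

Drop the most expensive unit. Every remaining path costs at most $\mathrm{top}_1\le(2\ln n+6)T$. Taking $n=\lceil1/\epsilon\rceil$ gives (a). For (b), take $n=\lceil d\ln d\rceil+1$ and scale the remaining flow by $n/(n-1)$. Costs grow by a factor of at most $\exp(1/\ln d)$. ■

## 3. INDIVISIBLE PLAYERS

Giving each player an independent random path, as in [16], can overload an edge by about $\sqrt{x_e\log N}$. Rounding $y$ to an integral flow overloads each arc by at most 1, but may create long paths. We get a small overload and short paths together by working in rounds.

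Each round sets aside part of the remaining flow as a reserve, and rounds the rest. It cuts the resulting paths into short pieces, and joins the loose ends to $s$ and $t$ through the reserve. What is left of the reserve goes to the next round.

### 3.1 Joining Loose Ends

For a vertex set $X$ of $\hat G$, let $y^+(X)$ and $y^-(X)$ be the flow leaving and entering $X$. We use the same notation for other flows.

**Lemma 3.1.** *If $t\notin X$, the sum of $y(a)p(a)$ over arcs with tail in $X$ is at most $2y^+(X)$.*

**Proof:** Arcs leaving $X$ contribute at most $y^+(X)$. If a copy of $e$ lies inside $X$, then $e^\times$ has an end in $X$. All three copies of $e$ together contribute at most $x_ep_e=w_e$. In a path decomposition of $y$, each path has one crossing arc, and each path that meets $X$ leaves it. So these $w_e$ sum to at most $y^+(X)$. ■

**Lemma 3.2.** *Let $\gamma>0$, and let $W_v\ge0$ be integer supplies with $W(X)\le\gamma y^+(X)$ whenever $t\notin X$. In polynomial time we can find a flow $\rho\le2\gamma y$ carrying the supplies to $t$, and $W_v$ paths from each $v$ to $t$, with the following properties. At most $\rho(a)+1$ of the paths use arc $a$, and for all $k$,*
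$$\sum_{\text{paths }Q}\big(c(Q)-4\tau_k\ln(n/k)\big)_+\le6\gamma B_k .$$

**Proof:** By max-flow min-cut, the supplies can be routed within capacities $2\gamma y$. Let $\rho$ be such a flow of least price. By duality there are potentials $\pi$, with $\pi(t)=0$, such that each arc $a=(u,v)$ satisfies

- $\pi(u)-\pi(v)\ge c(a)$ if $\rho(a)>0$;
- $\pi(u)-\pi(v)\le c(a)$ if $a$ is not saturated.

Take an integral flow with the same supplies and capacities $\lceil\rho\rceil$, and decompose it into paths. A path starting at $v$ has price at most $\pi(v)$.

For $r\ge0$, let $X_r=\{v:\pi(v)>r\}$, $\phi(r)=y^+(X_r)$ and $\Phi(r)=\int_r^\infty\phi$. The flow $\rho$ never enters $X_r$, so $\rho^+(X_r)=W(X_r)\le\gamma\phi(r)$. Thus saturated arcs account for at most half of $\phi(r)$. An unsaturated arc $a$ leaves $X_{r'}$ only for $r'$ in an interval of length at most $c(a)$. Hence, by (3) and Lemma 3.1,
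$$\Phi(r)\le2\sum_{\mathrm{tail}(a)\in X_r}y(a)c(a)\le4\tau_k\phi(r)+4B_k .$$
The first inequality and (3) also give $\Phi(0)\le2n\tau_k+4B_k$. Since $\Phi'=-\phi$ except at finitely many points,
$$\Phi(r)-4B_k\le2n\tau_k\exp(-r/(4\tau_k)).$$
At $r=4\tau_k\ln(n/k)$ we get $\Phi(r)\le6B_k$. Finally,
$$\sum_vW_v(\pi(v)-r)_+=\int_r^\infty W(X_{r'})\,dr'\le\gamma\Phi(r).\qquad■$$

Reversing all arcs exchanges the two layers. So the lemma also gives paths from $s$ to the vertices $v$, provided $W(X)\le\gamma y^-(X)$ whenever $s\notin X$.

### 3.2 One Round

Let $\lambda=1/2400$ and $L_k=\log_2(2n/k)$. Let $K=\lceil A_0\ln N\rceil$ for a large constant $A_0$. We need two standard facts.

*Chernoff bounds.* If $Y$ is a sum of independent Bernoulli and Poisson variables, then $\Pr[Y>2\mathbb EY+\xi]\le\exp(-\xi)$ and $\Pr[Y<\mathbb EY/2]\le\exp(-\mathbb EY/8)$.

*Cut counting* [8, 9]. For each integer $j\ge1$, a connected weighted undirected graph on $\nu$ vertices has at most $\nu^{2j}$ cuts of weight at most $j$ times the minimum.

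**Lemma 3.3.** *Let $4K/n\le\alpha\le1$, and let $f$ be an $s$-$t$ flow with $\alpha y/2\le f\le\alpha y$. In expected polynomial time we can find a list $\mathcal P$ of $s$-$t$ paths, and an $s$-$t$ flow $f'$ with $\alpha y/8\le f'\le\alpha y/4$, such that*

*(i) $|\mathcal P|\ge|f|-|f'|-O(K)$;*

*(ii) at most $f(a)-f'(a)+O(K)$ of the paths use arc $a$;*

*(iii) for an absolute constant $A\ge3$ and every power of two $k\le n$,*
$$\sum_{P\in\mathcal P}\big(c(P)-A\tau_kL_k\big)_+\le A\sqrt\alpha\,L_kB_k .$$

**Proof:** The reserve is $\alpha y/4$, and we round $b=f-\alpha y/4$. Note that $\alpha y/4\le b\le3\alpha y/4$ and $|b|\ge K$. We describe one trial. We call an event *likely* if it has probability at least $0.99$.

**Hubs and links.** A *hub* is a vertex with $b(v)\ge K$. In particular $s$ and $t$ are hubs. A *link* is a path between two hubs with no hub inside. A link is *crossing* if it contains a crossing arc, and is otherwise *early* or *late* according to its layer.

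Let the *mass* $z_\sigma$ of link $\sigma$ be $|b|$ times the probability that the random path of $b$ contains $\sigma$. Then $z$ is an $s$-$t$ flow of value $|b|$ in the multigraph of hubs and links. The links containing arc $a$ have total mass $b(a)$.

Put $z'_\sigma=\min(z_\sigma,K)$. Only a link consisting of one arc can have $z'_\sigma<z_\sigma$. An arc between two hubs lies in just one link, and any other arc has $b(a)<K$. So
$$\sum_{\sigma\ni a}z'_\sigma\le K\quad\text{for every arc }a.\tag{4}$$

For a nonempty proper subset $S$ of the hubs, let $\mu^+(S)$ and $\mu^-(S)$ be the total $z'$ of the links leaving and entering $S$. Let $\mu(S)$ be their sum. Either the cut separates $s$ from $t$, or one side contains a hub but neither $s$ nor $t$. In both cases mass at least $K$ passes between the sides, so $\mu(S)\ge K$. Cut counting now gives, for $A_0$ large enough,
$$\sum_S\exp(-\lambda\mu(S))\le\sum_{j\ge1}2(2|V|)^{2j+2}\exp(-\lambda jK)\le0.01.\tag{5}$$

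**Sampling routes.** Independently for each link $\sigma$, create
$$\lceil z_\sigma-z'_\sigma\rceil+\mathrm{Poisson}(2z'_\sigma)$$
copies of it. The expected number is at most $3z_\sigma$. Links with several arcs need not be listed. To sample them, start $\mathrm{Poisson}(2b(v))$ walks at each hub $v\ne t$, stop each at the next hub, and keep those with more than one arc. By (4) and the Chernoff bound, it is likely that every arc $a$ lies in at most $b(a)+5K+1$ copies.

Suppose $s\in S$ and $t\notin S$. Let $Y$ count the Poisson copies leaving $S$, so that $\mathbb EY=2\mu^+(S)$. If $Y\ge\mu^+(S)-\mu^-(S)$, then the number of copies leaving $S$ is at least
$$z^+(S)-\mu^-(S)\ge z^+(S)-z^-(S)=|b| .$$
The condition on $Y$ is trivial if $\mu^+(S)\le\mu^-(S)$. Otherwise it fails with probability at most $\exp(-\mu^+(S)/4)\le\exp(-\mu(S)/8)$. By (5) and max-flow min-cut, it is likely that we can form $\lceil|b|\rceil$ paths from $s$ to $t$, using each copy at most once. We compute such paths and call them *routes*. If they do not exist, the trial fails and there are no routes.

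**Cutting the routes.** Now mark each copy of an early or late link $\sigma$ independently, with probability $1-\exp(-2\lambda p(\sigma))\le2\lambda p(\sigma)$. The mark sits at the first vertex of an early link, and at the last vertex of a late link. Cut each route at its own marks, ignoring marks at $s$ and $t$. Let $W_v$ be the number of cuts at $v$.

We claim that for every hub $u$,
$$\sum_{\sigma\text{ early, starting at }u}z_\sigma p(\sigma)\ \le\ 3\sum_{\sigma\text{ crossing, starting at }u}z_\sigma .\tag{6}$$
The arcs $e^0$ and $e^\times$ have the same tail. So among the links starting at $u$, those containing $e^0$ and those containing $e^\times$ have masses in the ratio $b(e^0):b(e^\times)$. Also $p_e\,b(e^0)\le3\alpha w_e/4\le3b(e^\times)$. Summing over $e$ proves (6). By symmetry, the same inequality holds for the late and crossing links ending at $u$.

Let $S$ be a nonempty set of hubs without $t$. The random path has one crossing link, and leaves $S$ if it meets it. So the crossing links with an end in $S$ have mass at most $z^+(S)$. By (6) and its mirror image, the expected number of marks in $S$ is at most $3\cdot2\lambda\cdot(3+3)\,z^+(S)=36\lambda z^+(S)$.

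Note that $\mu(S)\le2z^+(S)$, as $t\notin S$. By the Chernoff bound and (5), it is likely that all such $S$ have
$$W(S)\le72\lambda z^+(S)+\lambda\mu(S)\le z^+(S)/32 .$$
If $X$ is a vertex set whose hubs are $S$, then $z^+(S)\le b^+(X)\le\alpha y^+(X)$. So the hypothesis of Lemma 3.2 holds with $\gamma=\alpha/32$.

The reversed hypothesis follows. If $X$ contains neither $s$ nor $t$, then $y^-(X)=y^+(X)$. If it contains $t$ but not $s$, then $y^-(X)\ge n$, while the total supply is at most $\gamma n$.

Apply Lemma 3.2 in both directions, and use its paths to complete each piece of a route to an $s$-$t$ path. The two flows given by the lemma add up to an $s$-$t$ flow $\rho\le\alpha y/8$, of value $\sum_vW_v$. Put $f'=\alpha y/4-\rho$, so that $f-f'=b+\rho$. We have built $\lceil|b|\rceil+|\rho|$ paths, and at most $b(a)+\rho(a)+5K+3$ of them use arc $a$. This gives (i) and (ii).

**Lengths of the pieces.** Call a copy *special* if it is marked or crossing. A *run* is a maximal stretch of other copies on a route. A marked early link begins its piece, and a marked late link ends it. So a piece consists of at most three special copies and two runs.

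Let $\psi(\xi)=\exp(\lambda\xi)-1$, which is convex and superadditive on $\xi\ge0$. If $P$ is the random path of $b$, then Lemma 2.2 with $\kappa=3$ gives
$$\sum_\sigma z_\sigma\psi(p(\sigma))\le|b|\,\mathbb E\,\psi(p(P))=O(\alpha n).$$
So the sum of $\psi(\text{length})$ over the special copies has expectation $O(\alpha n)$.

For the runs, condition on the routes, which do not depend on the marks. On a given route, let $p_i$ be the length of the $i$th link. Let $R_i$ be the length of the current run after that link, with $R_i=0$ if the link is special, and $R_0=0$. A link that is not crossing is unmarked with probability $q^2$, where $q=\exp(-\lambda p_i)$. So, by induction,
$$\mathbb E\exp(\lambda R_i)=q\,\mathbb E\exp(\lambda R_{i-1})+1-q^2\le2q+1-q^2\le2 .$$
This link therefore raises the sum of $\psi(\text{length})$ over the runs by at most $2q^2(1/q-1)\le2\lambda p_i$ in expectation. By (3), the expected total length of all copies is at most $3\alpha n$. So the runs also contribute $O(\alpha n)$ in expectation.

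By convexity and Markov's inequality, it is likely that the pieces $Q$ satisfy $\sum_Q\psi(p(Q)/5)=O(\alpha n)$. For $\xi,r\ge0$ we have $(\xi-r)_+\le\frac5\lambda\exp(-\lambda r/5)\,\psi(\xi/5)$. Hence for all $k$,
$$\sum_Q\Big(p(Q)-\tfrac5\lambda\ln(n/k)\Big)_+=O(\alpha k).\tag{7}$$

**Excess of the pieces.** By (3), $\sum_\sigma z_\sigma g_k(\sigma)\le2\alpha B_k$. Call $\sigma$ *bad* if $g_k(\sigma)>B_k$ for some power of two $k\le n$. The expected number of bad copies is at most $6(1+\log_2n)$, so it is likely that there are $O(K)$ of them. Discard the paths containing them, and let $\mathcal P$ be the rest. This preserves (i) and (ii).

For each power of two $k\le n$, the total $k$-excess of the other copies has mean at most $6\alpha B_k$ and variance at most $4\alpha B_k^2$. By Chebyshev's inequality it exceeds $46\sqrt\alpha L_kB_k$ with probability at most $1/(400L_k^2)$. These probabilities sum to less than $0.01$.

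A path of $\mathcal P$ consists of a piece $Q$, of price at most $\tau_kp(Q)+g_k(Q)$, and at most two paths from Lemma 3.2. Adding $\tau_k$ times (7), the excess bound, and the bounds of that lemma gives (iii).

All the likely events hold together with probability more than $1/2$. We check the conclusions directly, and repeat the trial if it fails. ■

### 3.3 Fair Allocations

We start with $f=y$ and $\alpha=1$. While $\alpha n\ge4K$, we apply Lemma 3.3 and replace $(f,\alpha)$ by $(f',\alpha/4)$. This gives

**Theorem 3.4.** *For indivisible players and convex costs, an expected polynomial time algorithm either reports correctly that the target is not achievable, or finds an allocation which, with slack $\Delta=O(\log n\log N)$, has $\mathrm{top}_k=O(\log(2n/k))\,B_k$ for all $k$.*

**Proof:** There are $O(\log n)$ rounds, and the final flow has value less than $4K$. By (i) we collect at least $n-O(K\log n)$ paths. Drop any surplus, and send any missing players along the $s$-$t$ path of least price in $\hat G$. By (3), its price is at most $\tau_k+2B_k/n\le3\tau_k$ for every $k$.

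Project the paths to $G$ and remove loops. The bounds (ii) telescope, so edge $e$ has load at most $x_e+\Delta$, where $\Delta=O(K\log n)$. Only edges with $x_e>0$ are used. So with slack $\Delta$, no path costs more than its price.

Let $k$ be a power of two. The values of $\sqrt\alpha$ sum to at most 2, so (1) and (iii) give $\mathrm{top}_k\le3AL_kB_k$. For any other $k$, let $k'$ be the largest power of two below it. Then $\mathrm{top}_k\le2\,\mathrm{top}_{k'}$, $B_{k'}\le B_k$ and $L_{k'}\le L_k+1$. ■

**Corollary 3.5.** *In the same setting and with the same slack, but with no target given, we can compute a polynomial list of allocations with the following properties.*

*(a) Some member has, for all $k$, a value of $\mathrm{top}_k$ within $O(\log(2n/k))$ times that of the fair allocation.*

*(b) For each $k$, some member is an $O(\log(2n/k))$ approximation for $\mathrm{top}_k$.*

*(c) For each monotone symmetric norm of the cost vector, some member is an $O(\log n)$ approximation.*

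**Proof:** If $OPT=0$, the social optimum suffices. Otherwise let $C_1\ge\dots\ge C_n$ be the costs in the fair allocation, or in an allocation minimizing the norm in question ($\mathrm{top}_k$ is such a norm). Comparing with the social optimum shows that $OPT/n\le C_1\le OPT$.

For $2^i\le j<2^{i+1}$, let $F_j$ be $\max(C_{2^i},C_1/n)$ rounded up to a power of two. This target is achievable. Since $F_j\le2C_{\lceil j/2\rceil}+2C_1/n$, its prefix sums are at most 6 times those of $C$. It is described by a monotone sequence of $O(\log n)$ terms from $O(\log n)$ possible values. There are polynomially many such sequences, and we apply Theorem 3.4 to each. For (c), recall that a factor which bounds all prefix sums also bounds every monotone symmetric norm (see [3]). ■

**Remark:** If $c_e(l+1)\le(1+1/\Delta)\,c_e(l)$ for all $e$ and all $l\ge1$, then slack $\Delta$ changes costs by a factor less than 3. For such costs, Theorem 3.4 and Corollary 3.5 hold with no slack.

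## 4. COMPUTATIONAL COMPLEXITY

We reduce from the following problem. A formula has $m$ clauses, each on three distinct variables, and each of its $3m/5$ variables occurs in five clauses. Feige [6] showed that for some constant $\eta\in(0,1)$, it is $\mathcal{NP}$-hard to tell satisfiable formulas from *far* formulas, in which every assignment violates at least $\eta m$ clauses.

Fix positive integers $D$ and $M$. Put $M_j=(13m)^{j-1}M$ and $\epsilon=\eta\,13^{-D}/200$.

A *gadget of level $j$* has a vertex for each clause, each variable and each literal, and one output vertex. Edges of cost zero lead from each clause to its three literals, and from each variable to its two literals. Each literal has a *literal edge* to the output, with cost
$$\frac1D+\frac{(l-5M_j)_+}{15M_j}.$$
There is one gadget of level $D$, and its output is $t$. For $j>1$, each clause vertex of a level $j$ gadget is the output of its own gadget of level $j-1$. We call the clause vertices of level 1 *leaves*.

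Each leaf $v$ has *quota* $q_v=M$, and each variable vertex of level $j$ has quota $q_v=20M_j$. Each vertex with a quota has an edge from $s$, with cost
$$1+\frac{2D\,(l-q_v)_+}{\epsilon q_v}.$$
The number of players is the total quota, which is $n=(13m)^DM$.

**Lemma 4.1.** *If the formula is satisfiable, some allocation of indivisible players has maximum cost at most 3. If it is far, then in every allocation at least $\epsilon n$ units pay at least $\eta D/20$. The latter holds even for divisible traffic, and with any slack up to $\epsilon M/2$.*

**Proof:** Given a satisfying assignment, send each vertex its quota. Players at a variable go to its false literal, and players at a clause go to a true literal. Since $mM_j+(3m/5)\,20M_j=M_{j+1}$, each clause vertex of level $j$ receives $M_j$ players. So true literal edges have load at most $5M_j$, and false ones have load $20M_j$. A player pays 1 on leaving $s$, pays $1/D$ at each level, and pays 1 more on at most one false literal edge.

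Now let the formula be far, and suppose fewer than $\epsilon n$ units pay at least $\eta D/20$. An edge from $s$ with load above $(1+\epsilon)q_v$ costs at least $D$, even with slack. So such edges carry less than $\epsilon n$ in all. The total surplus over the quotas is therefore at most $2\epsilon n$, and the total deficit equals the total surplus.

Call a vertex *starved* if it receives less than $0.9$ of its quota. Starved vertices have total quota at most $20\epsilon n$. The leaves have total quota $13^{-D}n$, and the variable vertices of each level have at least this much. So in each of these classes, at most an $\eta/10$ fraction is starved.

An unstarved variable of level $j$ puts load at least $9M_j$ on one of its literal edges. That edge costs at least $1/5$, even with slack. Declare this literal false, and set starved variables arbitrarily. This defines an assignment in each gadget.

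Call a clause vertex *blocked* if its clause is violated and has no starved variable. Everyone passing through a blocked vertex pays at least $1/5$ on the next literal edge. At each level, at least an $\eta-3\eta/10\ge\eta/2$ fraction of the clause vertices is blocked.

All paths from a given leaf to $t$ pass through the same $D$ clause vertices, one on each level. For a uniformly random leaf, each of these is uniform within its level. So on average at least $\eta D/2$ of them are blocked. Hence at least an $\eta/4$ fraction of the leaves meet at least $\eta D/4$ blocked vertices. The unstarved ones among these leaves receive at least
$$0.9\,(\eta/4-\eta/10)\,13^{-D}n>\epsilon n$$
units. Each of these units pays at least $\eta D/20$, a contradiction. ■

**Theorem 4.2.** *There is a constant $\zeta>0$ such that the following hold for acyclic networks with convex costs, and every fixed $\delta\in(0,1)$.*

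*(a) For every small enough fixed rational $u>0$, it is $\mathcal{NP}$-hard to approximate the least $\mathrm{top}_{un}$ within $\zeta\ln(1/u)$. This holds for divisible traffic, and for indivisible players with slack $n^{1-\delta}$.*

*(b) For divisible traffic and every large enough fixed $d$, it is $\mathcal{NP}$-hard to approximate the minmax cost within $\zeta\ln d$ for elasticity at most $d$. For polynomials of degree at most $d$ with nonnegative coefficients, the same holds with $\zeta\ln d/\ln\ln d$.*

*(c) Unless $\mathcal{NP}$ has quasi-polynomial time algorithms, no polynomial time algorithm approximates the minmax cost of indivisible players within $\log^{1-\delta}n$, even with slack $n^{1-\delta}$.*

**Proof:** Lemma 4.1 gives a gap of $\eta D/60$ in the maximum cost, and in $\mathrm{top}_k$ for all $k\le\epsilon n$. Taking $M\ge(2(13m)^D/\epsilon)^{1/\delta}$ ensures $n^{1-\delta}\le\epsilon M/2$. The instance then has size $m^{O(D/\delta)}$.

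For (a), take the largest $D$ with $\epsilon\ge u$, so that $D=\Theta(\log(1/u))$. Choose $M$ so that $un$ is an integer. For (c), take $D=\lceil\log^{2/\delta}m\rceil$. The size is quasi-polynomial, and $\log^{1-\delta}n=o(D)$.

For (b), note that a cost $c_0+c_1(l-q)_+$ with $c_0>0$ has elasticity at most $1+c_1q/c_0$. So all our costs have elasticity at most $1+2D/\epsilon=2^{O(D)}$, and we may take $D=\Theta(\log d)$.

For polynomials, replace 13 by $1+12D$ throughout, and give the variables of level $j$ quota $20DM_j$. Give literal edges the cost $l/(20DM_j)$, and edges from $s$ the cost $(l/q_v)^d$, where $d\ge D/\epsilon$. In the satisfiable case a player pays at most $1+1+D\cdot\frac1{4D}\le3$. In the far case, an overloaded edge from $s$ still costs at least $(1+\epsilon)^d\ge D$, and an unstarved variable still has a literal edge of cost at least $1/5$. So the proof of Lemma 4.1 applies, with no slack. We may take $D=\Theta(\log d/\log\log d)$. ■

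Lastly we show that the slack in Section 3 cannot be dropped. The maximum cost in the social optimum is at most $OPT\le n\cdot OPT'$, and without slack this cannot be improved.

**Theorem 4.3.** *For every $n\ge2$, with $n$ indivisible players, convex costs and no slack, it is $\mathcal{NP}$-hard to approximate the minmax cost within any factor less than $n$.*

**Proof:** It is $\mathcal{NP}$-hard to decide whether a directed graph has edge-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [7]. Take $n-1$ copies of such a graph. In each copy, add edges from $s$ to $s_2$ and from $t_1$ to $t$. Add $n$ *toll* edges: from $s$ to $s_1$ of the first copy, from $t_2$ of each copy to $s_1$ of the next, and from $t_2$ of the last copy to $t$. Toll edges cost $1+n(l-1)$, and all other edges cost $n(l-1)$.

If the two paths exist, use them in every copy. Each player then takes one toll edge and pays 1.

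Suppose they do not exist. A player who shares an edge pays at least $n$. If no edge is shared, then all $n$ edges out of $s$ are used. By induction, each copy is entered at both $s_1$ and $s_2$, and is left at both $t_1$ and $t_2$. The player entering at $s_1$ must then leave at $t_2$. So one player takes all $n$ toll edges. ■

## 5. CONCLUSIONS

We have shown that with one source and one sink, convex costs allow a planner to protect the worst off $u$ fraction of the players within a factor $O(\log(2/u))$. For small $u$ it is $\mathcal{NP}$-hard to do asymptotically better. The guarantee holds outright for divisible traffic, and with polylogarithmic slack for indivisible players. For the minmax cost of divisible traffic with elasticity $d$, the approximation threshold is $\Theta(\log d)$, exponentially below the guarantee of selfish routing.

We do not know the least slack that permits a logarithmic factor. It lies between 1 and $O(\log^2N)$. For polynomials with nonnegative coefficients, a gap of $\log\log d$ remains. Our guarantees concern prefix sums, and do not settle the question in [2] about coordinate-wise approximation.
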